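\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\C}{\bm C}
\newcommand{\Om}{\bm\Omega}
\newcommand{\y}{\bm y}
\newcommand{\z}{\bm z}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\KL}{KL}
\begin{document}

\begin{center}
\LARGE The Extended Rank Likelihood Posterior\\ Under a Misspecified Gaussian Copula
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The extended rank likelihood permits Bayesian inference in Gaussian copula models for mixed data without a model for the margins. Murray, Dunson, Carin and Lucas proved that the resulting posterior is consistent at almost every correlation matrix, provided the model is correct. We remove that proviso. For any data distribution with finite mutual information and any margins, the normalized log likelihood converges almost surely, and its limit is given by a Kullback--Leibler divergence minimized over the margins. This determines where the posterior concentrates and at what exponential rate. For margins with finitely many atoms, and under an integrability condition on pairs of variables, we also prove a Bernstein--von Mises theorem at a nondegenerate pseudo-true value. The posterior mean is asymptotically normal with a sandwich covariance. No smoothness of the true copula is needed, and the results cover factor models with too few factors. In an explicit example the limiting coverage of a 95\% credible interval falls below 75\%.
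\end{abstract}

\section{Introduction}

Gaussian copula models describe the dependence among continuous, ordinal and count variables through a latent normal vector:
\begin{equation}
\z_i\sim N(\bm 0,\C),\qquad y_{ij}=F_j^{-1}(\Phi(z_{ij})),\qquad 1\le j\le p,\label{eq:model}
\end{equation}
where $\C$ is a correlation matrix and $F_1,\dots,F_p$ are unknown. The extended rank likelihood of \citet{hoff} gives a posterior for $\C$ in which the margins do not appear. \citet{murray} combined it with a factor structure for $\C$. Their Theorem 1 states that if the data follow \eqref{eq:model} with matrix $\C_0$, and the prior has a positive density with respect to a measure $\nu$, then the posterior is strongly consistent for $\nu$-almost every $\C_0$.

In practice the model is an approximation. The true copula need not be Gaussian, and when it is, its correlation matrix need not have the chosen number of factors. The proof in \citet{murray} uses Doob's theorem and gives no information in either case. The general theory of misspecified posteriors \citep{berk,kleijn} does not apply directly either. The extended rank likelihood is not a product over observations, and in the presence of ties it is not the probability function of the ranks.

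This paper describes the posterior when \eqref{eq:model} is false. Theorem \ref{thm:ldp} gives its almost sure limit and exponential rate of concentration, for arbitrary margins. Theorem \ref{thm:bvm}, the main result, gives its Gaussian shape on the $n^{-1/2}$ scale and the sampling distribution of its mean. The theorem of \citet{murray} is recovered along the way.

Section 2 reviews earlier work and states the first result. Section 3 states the second, Section 4 works out an example, and Section 5 discusses limitations. Proofs are in the appendices.

\section{The Gaussian copula as a working model}

Let $\y_1,\y_2,\dots$ be independent draws from a distribution $P$ on $\mathbb R^p$ with nondegenerate margins $F_1,\dots,F_p$. Write $\cC$ for the set of positive semidefinite correlation matrices and $\cC_+$ for the nonsingular ones. Let
\[
D_n=\{\bm Z\in\mathbb R^{n\times p}:\ y_{ij}<y_{i'j}\Rightarrow z_{ij}<z_{i'j}\}.
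\]
The extended rank likelihood and the posterior under a prior $\Pi$ are
\[
L_n(\C)=\Pr(\bm Z\in D_n\mid\C),\qquad \Pi_n(d\C)\propto L_n(\C)\,\Pi(d\C),
\]
where the rows of $\bm Z$ are independent $N(\bm 0,\C)$. We write $\cS$ for the support of $\Pi$. Under a factor prior $\cS$ may be a lower-dimensional subset of $\cC$.

\subsection{Relationship to existing results}

The argument of \citet{murray} builds on \citet{gu}, and \citet{fk} extend the consistency result to missing data. For a different latent copula with mixed margins, \citet{fg} obtain posterior concentration by assuming that the normalized log likelihood converges uniformly to a suitable contrast. Theorem \ref{thm:ldp}(a) proves convergence of this kind for the Gaussian copula and identifies the limit.

For continuous margins, \citet{hnw} establish local asymptotic normality of the rank likelihood and \citet{segers} construct efficient rank estimators. \citet{nazari} use the former to give a Bernstein--von Mises theorem for directed graphical models. \citet{hb} prove efficiency of extended rank regression for continuous and for binary responses. All of these results assume a correct model. The proof in \citet{hnw} uses the fact that, given the ranks, the true latent data are a draw from the normal distribution restricted to $D_n$. This fails under misspecification, so we study the restricted distribution directly.

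Misspecified copulas have been studied for two-stage methods, which first estimate the margins and then hold them fixed \citep{chenfan,aich}. As Section 4 shows, the rank likelihood optimizes a different criterion. For $p=2$ and continuous margins the ranks form a random permutation. The large deviation principle of \citet{borga} for such permutations also involves a minimization over margins, and is the closest precedent for Theorem \ref{thm:ldp}. It concerns sets of permutations, whereas we need the probability of the single observed array, with ties.

\subsection{Marginal Distributions and the Posterior Limit}

For distributions $G=(G_1,\dots,G_p)$ on $[-\infty,\infty]$, let $P_{\C,G}$ be the law \eqref{eq:model} with margins $G$. Equivalently, $P_{\C,G}$ is the image of $N(\bm 0,\C)$ under a coordinatewise nondecreasing map. Define
\begin{equation}
K(\C)=\inf_G\,\KL(P\,\|\,P_{\C,G}).\label{eq:K}
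\end{equation}
In particular $K(\bm I)=\KL(P\,\|\,F_1\otimes\dots\otimes F_p)$ is the mutual information of $P$.

\begin{thm}\label{thm:ldp}
Suppose $K(\bm I)<\infty$. Then $K$ is lower semicontinuous on $\cC$, and finite and continuous on $\cC_+$. Let $\Pi$ be any prior whose support meets $\cC_+$, and put $K_*=\inf_{\cS\cap\cC_+}K$. The following hold almost surely.
\begin{enumerate}
\item[(a)] Uniformly on compact subsets of $\cC_+$,
\[
n^{-1}\log\{L_n(\C)/L_n(\bm I)\}\to K(\bm I)-K(\C).
\]
\item[(b)] For every closed $B\subset\cC$, $\limsup n^{-1}\log\Pi_n(B)\le K_*-\inf_{B\cap\cS}K$.
\item[(c)] If $K_*=\min_{\cS}K$, then $\Pi_n(\mathcal A)\to1$ exponentially fast for every neighborhood $\mathcal A$ of the set of minimizers of $K$ on $\cS$. Moreover, for every open $B$,
\[
\liminf n^{-1}\log\Pi_n(B)\ge K_*-\inf_{B\cap\cS\cap\cC_+}K.
\]
\end{enumerate}
The condition in (c) holds automatically if all margins are continuous.
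\end{thm}

Appendix \ref{app:A} contains the proof. For general margins the condition in (c) holds whenever some minimizer is nonsingular. A factor model with too few factors therefore selects the best matrices available to it, as judged by $K$. The same estimates give the following when the model is correct.

\begin{cor}\label{cor}
Let $P=P_{\C_0,F}$. Suppose that $\C_0\in\cS\cap\cC_+$, or that
\begin{equation}
\log\Pi(\|\C-\C_0\|\le n^{-8})=o(n),\label{eq:mass}
\end{equation}
where $\|\cdot\|$ is the operator norm. Then almost surely $\Pi_n(\mathcal A)\to1$ exponentially fast for every neighborhood $\mathcal A$ of $\C_0$. For any prior, \eqref{eq:mass} holds at $\Pi$-almost every $\C_0\in\cC$.
\end{cor}

By its last sentence, the corollary contains Theorem 1 of \citet{murray}.

\section{Posterior Inference}

To assess credible intervals we need the posterior on the $n^{-1/2}$ scale. We impose two conditions on $P$.
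\begin{enumerate}
\item[(C1)] $K(\bm I)<\infty$, and each $F_j$ has finitely many atoms.
\item[(C2)] Either $p=2$, or each pair $(y_j,y_l)$, $j\ne l$, has a square integrable density with respect to $F_j\otimes F_l$.
\end{enumerate}
Condition (C1) allows any combination of continuous, binary, ordinal and zero-inflated continuous variables. Condition (C2) holds for bounded copula densities and for finite mixtures of nonsingular Gaussian copulas. Neither condition requires the copula density to be continuous or positive.

Let $\theta\mapsto\C(\theta)$ be a continuous map from a compact Euclidean set $\Theta$ into $\cC$. For example, $\theta$ may list all the correlations, or the scaled factor loadings under identifying constraints.

\begin{thm}\label{thm:bvm}
Assume (C1) and (C2). Suppose $K(\C(\theta))$ has a unique minimizer $\theta_*$, interior to $\Theta$, with $\C(\theta_*)\in\cC_+$. Suppose $\C(\cdot)$ is twice continuously differentiable near $\theta_*$, and the prior has a Lebesgue density which is continuous and positive at $\theta_*$. Then there is a symmetric matrix $\bm J$ with
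\[
K(\C(\theta))=K(\C(\theta_*))+\tfrac12(\theta-\theta_*)^\top\bm J(\theta-\theta_*)+o(|\theta-\theta_*|^2).
\]
If $\bm J$ is nonsingular, then the posterior and its mean $\bar\theta_n$ satisfy
\[
\big\|\Pi_n-N(\bar\theta_n,\ \bm J^{-1}/n)\big\|_{TV}\to0\quad\text{in probability,}
\]
\[
\sqrt n(\bar\theta_n-\theta_*)=\bm J^{-1}\frac1{\sqrt n}\sum_{i=1}^n\psi(\y_i)+o_P(1)\ \Rightarrow\ N(\bm 0,\ \bm J^{-1}\bm\Sigma\bm J^{-1}).
\]
Here $\psi$ has mean zero, covariance $\bm\Sigma$ and finite moments of all orders under $P$.
\end{thm}

The proof occupies Appendix \ref{app:B}, where $\psi$ is constructed from \eqref{eq:psi}. It is the score for $\theta$, corrected for the way the best-fitting margins move with $\theta$. The conclusion has the form familiar from parametric models \citep{white,kleijn}. We first show that the latent order statistics lie within about $n^{-1/3}$ of the solution of a convex variational problem. Exact integration by parts identities on $D_n$ then give the score up to an error of smaller order than $\sqrt n$.

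\section{Example: Coverage of Credible Intervals}

Suppose the margins are continuous, and put $u_j=F_j(y_j)$, $x_j=\Phi^{-1}(u_j)$ and $\Om=\C^{-1}$. Under (C1) and (C2), Lemma \ref{lem:conc} shows that, up to a constant,
\begin{equation}
K(\C)=-\tfrac12\log\det\Om+\min_t\Big\{\tfrac12\sum_{j,l}\Omega_{jl}\E[t_j(u_j)t_l(u_l)]-\sum_j\int_0^1\log t_j'\,du\Big\},\label{eq:cont}
\end{equation}
where the minimum is over increasing functions. The right side is unchanged by diagonal rescaling of $\Om$. Two-stage methods fix $t_j=\Phi^{-1}$. By Lemma \ref{lem:pop} that choice is optimal only if $\E[(\Om\bm x)_j\mid x_j]=x_j$ for all $j$.

Now let $p=2$, let $\theta\in[-1,1]$ be the correlation, and suppose $\E[x_1\mid x_2]=\E[x_2\mid x_1]=0$. Rescale $\Om$ to have unit diagonal and off-diagonal entry $-\theta$, and put $\Delta_j=t_j-\Phi^{-1}$. With $f=\Phi'\circ\Phi^{-1}$ we have $-\log t_j'\ge1+\log f-ft_j'$ and $\int ft_j'\le\int t_j\Phi^{-1}$. Hence the braces in \eqref{eq:cont} exceed their value at $t_j=\Phi^{-1}$ by at least
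\[
\tfrac12\E\Delta_1^2+\tfrac12\E\Delta_2^2-\theta\,\E\Delta_1\Delta_2\ge0 .
\]
It follows that $K(\C(\theta))=K(\bm I)-\frac12\log(1-\theta^2)$, so $\theta_*=0$ and $\bm J=1$. The function $a$ in Appendix \ref{app:score} vanishes for the off-diagonal direction, so \eqref{eq:psi} gives $\psi=x_1x_2$.

For instance, let $P$ be an equal mixture of standard bivariate normals with correlations $r$ and $-r$, where $|r|<1$. Then $\bm\Sigma=1+2r^2$. The central 95\% credible interval covers $\theta_*$ with limiting probability $2\Phi(1.96/\sqrt{1+2r^2})-1$. This is $0.81$ at $r=0.8$ and tends to $0.74$ as $r\to1$.

\section{Discussion}

Under misspecification the extended rank likelihood behaves like a profile likelihood in which the margins are refitted for each $\C$. Under the conditions of Theorem \ref{thm:bvm} the posterior concentrates at the parametric rate. Its spread reflects $\bm J$ alone, so credible sets need not be calibrated.

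Theorem \ref{thm:bvm} is less general than Theorem \ref{thm:ldp}. It does not cover counts with unbounded support, and for $p\ge3$ condition (C2) excludes tail dependence. We do not know whether it holds in those cases. We have also kept $p$ fixed and have not addressed estimation of $\bm\Sigma$.

\appendix

\section{Proof of Theorem \ref{thm:ldp}}\label{app:A}

We use the standard fact that $\KL$ is jointly lower semicontinuous under weak convergence.

\begin{lem}\label{lem:lip}
The infimum in \eqref{eq:K} is attained and $K$ is lower semicontinuous. If $\C,\C'\in\cC_+$ and $\varkappa$ is the ratio of the largest to the smallest eigenvalue of $\C^{-1}\C'$, then
\[
K(\C')\le K(\C)+\tfrac p2\log\varkappa,\qquad L_n(\C)\le\varkappa^{np/2}L_n(\C').
\]
\end{lem}

\begin{proof}
The set of all $G$ is weakly compact. The map $(\C,G)\mapsto P_{\C,G}$ is weakly continuous, because $\C^{1/2}$ is continuous and quantile functions converge at continuity points. This gives the first sentence. Next choose $s>0$ with $\C\preceq s\C'\preceq\varkappa\C$. The $N(\bm 0,\C)$ density is then at most $\varkappa^{p/2}$ times the $N(\bm 0,s\C')$ density. Applying the same monotone map to both gives the bound on $K$. The bound on $L_n$ follows because $D_n$ is a cone.
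\end{proof}

Let $W_n$ record the weak ordering of each column of the data. Write $D_n=D(W_n)$ and $L_n(\C)=L(\C;W_n)$. Let $b_n$ be the probability under $P$ of the observed value of $W_n$.

\begin{lem}\label{lem:bounds}
For any $P$, and any fixed $\C$, prior $\Pi$ and closed set $B$, almost surely
\[
\liminf\frac1n\log\frac{L_n(\C)}{b_n}\ge-K(\C),\qquad
\limsup\frac1n\log\int_B\frac{L_n}{b_n}\,d\Pi\le-\inf_{B\cap\cS}K .
\]
\end{lem}

\begin{proof}
Suppose $K(\C)<\infty$ and let $Q=P_{\C,G}$ attain it. Under $Q$ the event $W_n=w$ implies $\bm Z\in D(w)$, so $Q^n(W_n=w)\le L(\C;w)$. The event $A_n=\{L_n(\C)<e^{-n(K(\C)+2\eps)}b_n\}$ therefore has $Q^n(A_n)\le e^{-n(K(\C)+2\eps)}$. A change of measure gives
\[
P^n\Big(A_n,\ \sum_i\log\frac{dP}{dQ}(\y_i)\le n(K(\C)+\eps)\Big)\le e^{-n\eps}.
\]
The strong law and the Borel--Cantelli lemma yield the first bound.

For the second, fix $\eps<1/4$ and a rounding map $q$ on $\mathbb R^p$, coordinatewise nondecreasing with finite range. Let $P^q$ be the law of $q(\y)$. Let $\mathcal W_n$ be the set of values of $W_n$ produced by samples with two properties: each column has at most $\eps n$ tied groups of size two or more, and the rounded empirical distribution is within $\eps$ of $P^q$ in total variation. Almost surely ties occur only at atoms, and the number of distinct atoms observed is $o(n)$. So $W_n\in\mathcal W_n$ eventually.

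The ordered group sizes in a column are determined by the first and last positions of its tied groups. Hence $\mathcal W_n$ involves at most $e^{n\delta(\eps)}$ arrays of group sizes, where $\delta(\eps)\to0$ as $\eps\to0$. For a given array the sets $D(w)$ are disjoint. Thus
\[
\sum_{w\in\mathcal W_n}L(\C;w)\le e^{n\delta(\eps)}\Pr\Big(\bm Z\in\bigcup_{w\in\mathcal W_n}D(w)\ \Big|\ \C\Big).
\]
On the last event, $\bm Z$ can be discretized at $m=m(q)$ cutpoints so that its empirical distribution is within $\eps$ of $P^q$. Each cutpoint may be taken to be $-\infty$ or an entry of its column, which leaves at most $(n+1)^m$ choices of indices. Fix a choice and condition on the rows involved. The other discretized rows are independent draws from some $P_{\C,G}$. For large $n$ their empirical distribution must be within $2\eps$ of $P^q$. By the method of types this has probability at most $n^{O(1)}e^{-(n-m)K_{q,\eps}}$ for every $\C\in B\cap\cS$, where
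\[
K_{q,\eps}=\inf\{\KL(R\,\|\,P_{\C,G}):\ \C\in B\cap\cS,\ G\text{ arbitrary},\ \|R-P^q\|_{TV}\le2\eps\}.
\]
Now $\E[\one(W_n\in\mathcal W_n)\,b_n^{-1}\int_BL_n\,d\Pi]\le\int_B\sum_{w\in\mathcal W_n}L(\C;w)\,d\Pi$. By Markov's inequality and Borel--Cantelli, the limit superior in the lemma is at most $\delta(\eps)-K_{q,\eps}$. Finally let $\eps\to0$ and $q(\y)\to\y$ along a sequence. Compactness and lower semicontinuity give $\liminf K_{q,\eps}\ge\inf_{B\cap\cS}K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ldp}]
Lemma \ref{lem:lip} gives the properties of $K$. Lemma \ref{lem:bounds} with point mass priors gives $n^{-1}\log(L_n/b_n)\to-K$ on a countable dense subset of $\cC_+$. Lemma \ref{lem:lip} makes the convergence locally uniform, which proves (a). It also follows that, for every open $B$,
\[
\liminf\frac1n\log\int_B\frac{L_n}{b_n}\,d\Pi\ge-\inf_{B\cap\cS\cap\cC_+}K.
\]
The upper bound of Lemma \ref{lem:bounds} holds simultaneously for all closed balls with rational center and radius. By compactness and lower semicontinuity it then holds for all closed sets. Applying these two bounds to the numerator and denominator of $\Pi_n(B)$ proves (b) and (c).

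Finally let the margins be continuous and $\C$ singular. We show $K(\C)=\infty$. Otherwise $P\ll P_{\C,G}$ for some $G$. Under $P$, almost surely no $y_j$ is an atom of $G_j$. So the variables $\Phi^{-1}(G_j(y_j))$ have nonatomic laws and satisfy a nontrivial linear relation almost surely. That relation has probability zero under $F_1\otimes\dots\otimes F_p$, contradicting $K(\bm I)<\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If $K(\C)=0$ then $P=P_{\C,G}$ for some $G$, so $G=F$. A bivariate normal distribution function at finite arguments is strictly increasing in the correlation, so $\C=\C_0$. Theorem \ref{thm:ldp} now covers the case $\C_0\in\cS\cap\cC_+$.

Under \eqref{eq:mass} it suffices, by Lemma \ref{lem:bounds}, to show $\int L_n\,d\Pi\ge e^{-o(n)}b_n$. Let $B_n$ be the ball in \eqref{eq:mass}. Generate latent data under $\C\in B_n$ and under $\C_0$ from the same standard normals, using symmetric square roots. A given pair of entries in a column is ordered differently with probability at most $\|\C^{1/2}-\C_0^{1/2}\|\le n^{-4}$. So the laws $R_1$ and $R_0$ of the latent ranks under $\Pi(\cdot\mid B_n)$ and under $\C_0$ are within $pn^{-2}$ in total variation. The set $A=\{R_1\ge R_0/2\}$ thus has $R_0(A^c)\le2pn^{-2}$, and
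\[
\int L_n\,d\Pi\ge\tfrac12\,\Pi(B_n)\,b_n\Pr(A\mid W_n).
\]
By Markov's inequality and Borel--Cantelli, $\Pr(A\mid W_n)\ge1/2$ eventually.

For the last claim, cover $\cC$ by $n^{O(1)}$ sets of diameter $n^{-8}$. The set of $\C_0$ with $\Pi(B_n)<e^{-\sqrt n}$ then has prior mass at most $n^{O(1)}e^{-\sqrt n}$, which is summable.
\end{proof}

\section{Proof of Theorem \ref{thm:bvm}}\label{app:B}

Three classical results are needed.
\begin{itemize}
\item Marginals of log-concave functions are log-concave \citep{prekopa}.
\item Under a density proportional to $e^{-U}$ on a convex set, with $\nabla^2U\succeq\lambda\bm I$, one has $\operatorname{Var}\phi\le\lambda^{-1}\E|\nabla\phi|^2$ \citep{bl}.
\item The functional $\int\varrho\log\varrho$ is convex along geodesics of the quadratic Wasserstein distance $W_2$ \citep{mccann}.
\end{itemize}
The use of a least favorable direction follows the theory of profile likelihood \citep{mvdv}. Convexity in the cutpoints goes back to \citet{pratt}. The integration by parts argument resembles the loop equations of random matrix theory \citep{johansson}, and the notation $\prec$ below comes from the same field.

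Throughout, $\Om=\C^{-1}$ with $\C$ in a fixed compact subset of $\cC_+$, and $\lambda>0$ is a lower bound for its eigenvalues. The letter $c$ denotes small positive constants. We write $K(\Om)$ and $\ell_n(\Om)=\log L_n(\C)$, and extend both to all positive definite matrices by invariance under diagonal rescaling. The empirical distribution is $P_n$, and $u_j=F_j(y_j)$.

A function is \emph{tame} if each of its absolute moments is bounded, uniformly in any parameters on which it depends. We write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if for all $\eps,D>0$ we have $|\xi|\le n^\eps\zeta$ outside an event of probability $O(n^{-D})$. These events depend on the data only, and polynomially many such bounds may be combined. For tame $\zeta$, truncation at $n^\eps$ and Bernstein's inequality give $\max_i|\zeta(\y_i)|\prec1$ and, simultaneously for all intervals $I$,
\begin{equation}
(P_n-P)[\zeta\,\one(u_j\in I)]\prec\{P_n(u_j\in I)/n\}^{1/2}+1/n.\label{eq:bern}
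\end{equation}

\subsection{The population problem}

To each atom $y$ of $F_j$ attach the \emph{cell} $(F_j(y-),F_j(y)]$. A cell is \emph{outer} if it has $0$ or $1$ as an endpoint, and \emph{inner} otherwise. Let $E_j$ be the finite set of cell endpoints in $(0,1)$. Let $S_j$ be what remains of $(0,1)$ after removing the cells and $E_j$; it is a finite union of open intervals. Let $\nu_j$ be Lebesgue measure on $S_j$ plus counting measure on $E_j$. Put $\cH=\prod_jL^2(\nu_j)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.

To define a Stieltjes measure $dk_j$, we extend $k_j$ linearly across inner cells and as a constant across outer cells. For a finite signed measure $m$ on $(0,1)$ of total mass zero and a right-continuous $k$, Fubini's theorem gives
\begin{equation}
\int k\,dm=\int m[u,1)\,dk(u),\label{eq:parts}
\end{equation}
provided the variation of $k$ between $1/2$ and $u$ is $|m|$-integrable.

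Call coordinate $j$ of $\y$ \emph{free} if $y_j$ is not an atom. For $k\in\cH$, let $k[\y]$ list $k_j(u_j)$ for each free coordinate and, for each other coordinate, the values of $k_j$ at the endpoints in $E_j$ of its cell. We call the latter values \emph{cutpoints}. A vector $b$ of this form describes a box. Its side is a point for a free coordinate, an interval for an inner cell, and a half-line for an outer cell. Integrating over the coordinates which are not free, define
\[
V(b)=-\log\int_{\text{box}}e^{-\bm x^\top\Om\bm x/2}\,d\bm x,\qquad
v(b)=V(b)+\sum_{\text{inner cells}}\log(\text{side length}).
\]
These functions depend on $\y$ through finitely many types, which we suppress. The symbol $\nabla$ refers to $b$.

\begin{lem}\label{lem:box}
(i) The function $v$ extends smoothly to all $b$. Its derivatives in $(b,\Om)$ grow polynomially in $b$. The growth of $\nabla v$ is at most linear, and that of $v$ and $\partial_\Omega v$ at most quadratic.

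(ii) $V-\lambda|b_{\rm free}|^2/2$ is convex and $\nabla^2V$ is positive definite. The free block of $\nabla^2V$ is at most the corresponding block of $\Om$.

(iii) $V\ge c\operatorname{dist}(\bm 0,\text{box})^2+\sum_{\text{inner}}\log^+(1/\text{side length})-O(1)$.
\end{lem}

\begin{proof}
Parametrize a bounded side by $(1-s)b_-+sb_+$ with $0<s<1$, and a half-line by its cutpoint $\pm s$ with $s>0$. Then $e^{-v}=\int e^{-\bm x^\top\Om\bm x/2}ds$, so the derivatives of $v$ are sums of joint cumulants of polynomials. Coordinates with bounded sides are $O(|b|)$. Given these, the others have a strongly log-concave law with mode $O(|b|)$. Hence $\E|\bm x|^q=O((1+|b|)^q)$ for each $q$, and (i) follows. Part (iii) follows from $\bm x^\top\Om\bm x\ge\lambda(\operatorname{dist}^2+|\bm x|^2)/2$ on the box.

The convexity in (ii) is Pr\'ekopa's theorem. The free block is that of $\Om$ minus a covariance matrix. By the convexity, a null vector $e$ of $\nabla^2V$ has no free components, so fix the free coordinates. Then $V(b)$ is the minimum of $\int(\bm x^\top\Om\bm x/2+\log\varrho)\varrho$ over densities on the box, attained at the truncated normal $\varrho_b$. The Wasserstein midpoint of $\varrho_{b\pm\eps e}$ lives on the box of $b$. McCann's theorem gives
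\[
V(b+\eps e)+V(b-\eps e)-2V(b)\ge\tfrac\lambda4W_2^2(\varrho_{b+\eps e},\varrho_{b-\eps e}).
\]
If $e\ne0$, the derivative of $\varrho_b$ along $e$ is a measure which charges a face of the box. So $\int\phi\,\varrho_{b+\eps e}$ has nonzero derivative for some Lipschitz $\phi$, and $W_2\ge c\eps$. Thus $e$ is not a null vector.
\end{proof}

Condition (C2) enters only through the next lemma. Put $\phi_s(x)=\operatorname{sgn}(x)(|x|-s)_+$.

\begin{lem}\label{lem:mom}
Let $\xi_j$ be a function of $y_j$ which vanishes at atoms, with $P\xi_j^2=O(1)$. Let $A(\y)$ be a bounded symmetric matrix indexed by the free coordinates, with $A\succeq\lambda\bm I$, and $A=\Om$ when all coordinates are free. Suppose that for a tame $\zeta\ge0$ and all $s$ above some constant,
\[
\sum_jP[(A\xi)_j\phi_s(\xi_j)]\le\sum_jP[\zeta\,|\phi_s(\xi_j)|+\one(|\xi_j|>s)].
\]
Then $\xi$ is tame.
\end{lem}

\begin{proof}
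Write $\phi_j=|\phi_s(\xi_j)|$ and $\Gamma(s)^2=\sum_jP\phi_j^2$. Pointwise,
\[
\sum_j(A\xi)_j\phi_s(\xi_j)\ge\lambda\sum_j(\phi_j^2+s\phi_j)-O(1)\sum_{j\ne l}|\xi_l|\phi_j.
\]
If $p=2$ the last sum can be omitted. Indeed $\Omega_{11}=\Omega_{22}\ge|\Omega_{12}|+\lambda$, and $|\xi_1|\phi_2+|\xi_2|\phi_1\le|\xi_1|\phi_1+|\xi_2|\phi_2$.

Use $|\xi_l|\le\delta s+|\phi_{\delta s}(\xi_l)|$ and $\zeta\le\delta s+\phi_{\delta s}(\zeta)$, with $\delta\le1/2$ so small that $\lambda s\sum\phi_j$ absorbs the terms in $\delta s$. If $p\ge3$ and $p_{jl}$ is the density in (C2), Cauchy--Schwarz gives
\[
P[|\phi_{\delta s}(\xi_l)|\phi_j]\le\|p_{jl}\one(|\xi_j|>s)\|_{L^2(F_j\otimes F_l)}\,\Gamma(\delta s)^2=o(1)\,\Gamma(\delta s)^2
\]
as $s\to\infty$, uniformly by Chebyshev's inequality. Also $P(|\xi_j|>s)\le4s^{-2}\Gamma(\delta s)^2$. So for each $q$ we have $\Gamma(s)\le O(s^{-q})+\frac12\delta^q\,\Gamma(\delta s)$ for large $s$. Iterating gives $\Gamma(s)=O(s^{-q})$.
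\end{proof}

For $t\in\cH$ with nondecreasing components, let
\[
M(t)=PV(t[\y])-\sum_j\int_{S_j}\log t_j'\,du .
\]
Given a minimizer $T$, define $\sigma\in\cH$ and $f_j$ by
\[
\langle\sigma,k\rangle=P\{\nabla v(T[\y])\cdot k[\y]\},\qquad f_j(u)=\int_{[u,1)}\sigma_j\,d\nu_j .
\]
Say that $k$ has \emph{slope} $g$ if $dk_j=g_j\,dT_j$, where $g_j$ is constant on each cell and zero on outer cells. Derivatives of $v$ and $V$ written without arguments are evaluated at $(T[\y],\Om)$.

\begin{lem}\label{lem:pop}
$M$ has a minimizer. Any minimizer $T$, taken right-continuous on $S_j$, is continuous at the points of $E_j$ and has the following properties.

(i) $\int\sigma_j\,d\nu_j=0$, and $f_j\,dT_j=du$ off the outer cells.

(ii) $f_j$ is bounded away from zero on inner cells, as are its limits from $S_j$ at points of $E_j$.

(iii) $T$, $\sigma$ and $\one_{S_j}\log f_j$ are tame. For tame $\zeta$ and $\eps>0$, $\|\zeta/(f_j+\kappa)\|_{L^2(S_j)}=O(\kappa^{-1/2-\eps})$ for $0<\kappa\le1$.
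\end{lem}

\begin{proof}
We have $M(\Phi^{-1})=O(1)$. Lemma \ref{lem:box}(iii) gives $PV(t[\y])\ge c\|t\|^2-O(1)$. For the cutpoints, note that all boxes on one side of $e\in E_j$ are at distance at least $|t_j(e)|$ from the origin. Up to a constant, $-\int_{S_j}\log t_j'$ is the relative entropy of Lebesgue measure on $S_j$ with respect to $u(1-u)\,dt_j$, a measure of mass $O(\|t\|)$. It is therefore lower semicontinuous and at least $-O(1+\log^+\|t\|)$. Helly's theorem and Fatou's lemma give a minimizer. Any minimizer has $\|T\|=O(1)$ and side lengths bounded below. A jump at a point of $E_j$ could be used to enlarge a box and decrease $M$, so there is none.

If $k$ has bounded slope $g$, then $T+\eps k$ is admissible for small $|\eps|$. Differentiating gives
\begin{equation}
\langle\sigma,k\rangle=\sum_j\int_0^1g_j\,du.\label{eq:EL}
\end{equation}
Constant $k$ give the first half of (i), and \eqref{eq:parts} then gives the second. So on an inner cell, $f_j$ is the probability of the cell divided by its side length. Hence
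\begin{equation}
P\{\nabla V\cdot k[\y]\}=\sum_j\int_{S_j}f_j\,dk_j\label{eq:gradV}
\end{equation}
for monotone $k\in\cH$ which are continuous at $E_j$. Apply this to indicators of half-lines whose endpoint approaches $e\in E_j$ from $S_j$, and compare with the indicator that changes across the adjacent cell, for which the right side is zero. The limit of $f_j$ at $e$ is then the absolute value of the derivative of $PV$ in the cutpoint at $e$. This is bounded below, because the derivative of $V$ in a direction enlarging the box is negative and continuous. This proves (ii).

Take $k=\phi_s(T)$ in \eqref{eq:EL}, with $s$ above all cutpoints in absolute value. Its slope lies between $0$ and $\one(|T_j|>s)$ almost everywhere. Let $\xi$ be the free part of $T[\y]$. The free part of $\nabla v$ is $A\xi+O(1)$, where $A$ is the free block of the Hessian averaged over the segment from $0$ to $\xi$. Lemma \ref{lem:mom} shows that $T$ is tame, and then so is $\sigma$. By (i), the subset of $S_j$ where $f_j<s$ and $|T_j|\le s^{-\eps}$ has measure at most $2s^{1-\eps}$. So $\{u\in S_j:f_j<s\}$ has measure $O(s^{1-\eps})$. As $f_j$ is bounded, the rest of (iii) follows, using H\"older's inequality.
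\end{proof}

\subsection{The least favorable direction}

Define a bounded symmetric operator on $\cH$ by $\langle\mathsf Bh,k\rangle=P\{h[\y]^\top\nabla^2v\;k[\y]\}$. We have not excluded zeros of $f_j$ or jumps of $T_j$ inside $S_j$. We therefore regularize the linearized problem with a parameter $\kappa$.

\begin{lem}\label{lem:lin}
Let $a\in\cH$ be tame and $0<\kappa\le1$. There is $h\in\cH$ with bounded slope $g$ such that $r=a-\mathsf Bh$ satisfies
\begin{equation}
\int r_j\,d\nu_j=0,\qquad(f_j(u)+\kappa)\,g_j(u)=\int_{[u,1)}r_j\,d\nu_j\quad\text{for all }u.\label{eq:lin}
\end{equation}
Uniformly in $\kappa$, the functions $h$ and $g$ are tame, the one-sided limits of $g_j$ at $E_j$ are $O(1)$, and $\|g_j'\|_{L^2(S_j)}=O(\kappa^{-1/2-\eps})$. The function
\[
\chi_\kappa(\y)=\sum_jg_j(u_j)-\nabla v\cdot h[\y]
\]
has mean zero. As $\kappa\downarrow0$, both $h$ and $\chi_\kappa$ converge in $L^2$.
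\end{lem}

\begin{proof}
On the Hilbert space of $h\in\cH$ having a slope with $g_j\in L^2(dT_j)$, consider the quadratic form
\begin{align*}
\mathsf A_\kappa(h)&=\langle\mathsf Bh,h\rangle+\sum_j\int(f_j+\kappa)g_j^2\,dT_j\\
&=P\{h[\y]^\top\nabla^2V\,h[\y]\}+\sum_j\int_{S_j}g_j^2\,du+\kappa\sum_j\int g_j^2\,dT_j .
\end{align*}
The first term on the last line is at least $c\|h\|^2$ by Lemma \ref{lem:box}(ii). For the cutpoints, restrict to $\y$ with $T[\y]$ bounded. So $\mathsf A_\kappa$ is coercive, and $\mathsf A_\kappa(h)-2\langle a,h\rangle$ has a minimizer $h=h_\kappa$ with $\|h\|=O(1)$. Test the first-order condition with constants and with bounded slopes of compact support. By \eqref{eq:parts} this gives \eqref{eq:lin} for $dT_j$-almost every $u$, and we use \eqref{eq:lin} to define $g_j$ everywhere. Then $g_j=O(1/\kappa)$, and its limits at $E_j$ are $O(1)$ by Lemma \ref{lem:pop}(ii). On each component of $S_j$ it is absolutely continuous, with
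\begin{equation}
g_j'=(g_j\sigma_j-r_j)/(f_j+\kappa).\label{eq:gprime}
\end{equation}

Next test with $k=\phi_s(h)$, where $s$ exceeds $|h_j|$ on every $E_j$. Its slope is $g$ times a function with values in $[0,1]$, so $\langle\mathsf Bh,k\rangle\le\langle a,k\rangle$. The terms of $\mathsf Bh$ involving cutpoints are tame. Lemma \ref{lem:mom} shows that $h$ is tame, and then so is $r$.

For even $q\ge4$, integrate by parts on a component of $S_j$, dropping the index $j$:
\begin{align*}
\int g^q\,du&\le\int g^{q-1}(f+\kappa)\,dh\\
&=O(1)-\int h\,g^{q-2}\{(q-2)g\sigma-(q-1)r\}\,du .
\end{align*}
The boundary terms at $E_j$ are $O(1)$. At $0$ they vanish along a sequence, because $g$ is bounded, $(f+\kappa)g=O(\sqrt u)$ and $h\in L^2$. The same holds at $1$. H\"older's inequality now shows that $g$ is tame. The bound on $g'$ follows from \eqref{eq:gprime} and Lemma \ref{lem:pop}(iii), and $P\chi_\kappa=0$ is \eqref{eq:EL}.

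For $\kappa'<\kappa$ we have $\mathsf A_{\kappa'}\le\mathsf A_\kappa$, and therefore
\[
\mathsf A_{\kappa'}(h_\kappa-h_{\kappa'})\le\langle a,h_{\kappa'}\rangle-\langle a,h_\kappa\rangle .
\]
So $\langle a,h_\kappa\rangle$ is monotone and bounded, and $h$ and $g$ are Cauchy in $\cH$ and $L^2(du)$ respectively. Since $\chi_\kappa$ is tame, it too converges in $L^2$.
\end{proof}

\subsection{Concentration of the latent data}

We may assume that every cell and every component of $S_j$ contains at least $cn$ of the values $u_{ij}=F_j(y_{ij})$. For $\bm Z\in D_n$ and $u\in S_j\cup E_j$ put
\[
t_j(u)=\max\{z_{ij}:u_{ij}\le u\},
\]
continued as a constant to the left of the smallest $u_{ij}$. Let $\Delta=t-T$ and $d^2=P_n|\Delta[\y]|^2$. Note that $\Delta_j=O(d)$ on $E_j$.

\begin{lem}\label{lem:emp}
For tame $\zeta$, uniformly over $\bm Z\in D_n$,
\[
(P_n-P)\{\zeta\cdot\Delta[\y]\}\prec n^{-1/2}(d^{1/2}+d)+n^{-1},\qquad\|\Delta\|\prec d+n^{-1/2}.
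\]
\end{lem}

\begin{proof}
The cutpoint terms are immediate, so consider $S_j$. Let $R=n^\eps$, which exceeds every $|T[\y_i]|$ outside a negligible event. Since $T$ is tame, we may truncate it at $\pm R$ at a cost of $O(1/n)$.

Write $\Delta_j=\int\pm\one_{I_s}\,ds$, where the interval $I_s$ is the symmetric difference of $\{t_j>s\}$ and $\{T_j>s\}$. It is empty for $|s|>2R+\sqrt n\,d$. The numbers $p_s=P_n(u_j\in I_s\cap S_j)$ satisfy $\int p_s\,ds\le d$, and $p_s\le\min(1,4d^2/s^2)$ for $|s|>2R$. Hence $\int\sqrt{p_s}\,ds=O(\sqrt{Rd}+d\log n)$, and \eqref{eq:bern} gives the first bound.

The observations cut $S_j$ into intervals of length $O_\prec(1/n)$. On each of them, $|\Delta_j|$ is at most its value at an adjacent observation or point of $E_j$, plus the oscillation of $T_j$. The oscillations sum to at most $2R$. This gives the second bound.
\end{proof}

For each cell with upper endpoint below $1$, call the row attaining the largest $z_{ij}$ in that cell its \emph{leader}. There are $O(1)$ leaders and $n^{O(1)}$ ways to choose them. Fix the leaders and $t$, and integrate $\exp(-\frac12\sum\z_i^\top\Om\z_i)$ over the remaining entries of $\bm Z\in D_n$. The result is
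\begin{equation}
\exp\Big(-\sum_iV_i\Big)=\prod_{\text{inner cells}}s^{N-1}\,\exp\Big(-\sum_iv_i\Big),\label{eq:dens}
\end{equation}
where $s$ is the increment of $t_j$ across the cell and $N$ is its count. Here $V_i=V(t[\y_i])$ and $v_i=v(t[\y_i])$, except that a leading entry is treated as a free coordinate located at its upper cutpoint.

Let $\E_H$ denote expectation over $\bm Z$, with the data fixed, when the rows are independent $N(\bm 0,(\Om+H)^{-1})$ conditioned on $\bm Z\in D_n$. Put $\eta=n^{-1/3}+|H|$.

\begin{lem}\label{lem:conc}
Up to an additive constant, $K(\Om)=\min M-\frac12\log\det\Om$. There are random $c_n$ such that $\ell_n(\Om)=c_n-nK(\Om)+O_\prec(\sqrt n)$ uniformly on compact sets. For fixed $\Om$, $\E_Hd^2\prec\eta^2$ uniformly over $|H|\le n^{-1/5}$.
\end{lem}

\begin{proof}
Let $\mathcal Z(\Om)=\int_{D_n}\exp(-\frac12\sum\z_i^\top\Om\z_i)\,d\bm Z$, let $\omega=\min(d,d^2)$, and let
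\[
M_n=\sum_iV(T[\y_i])+\sum_{(i,j)\text{ free}}\log\{nf_j(u_{ij})\}-n\sum_j|S_j| .
\]
We claim that
\begin{equation}
-M_n-O_\prec(n^{1/3})\le\log\mathcal Z\le\log(\mathcal Z\,\E_0e^{cn\omega})\le-M_n+O_\prec(n^{1/3}).\label{eq:sand}
\end{equation}

\emph{Upper bound.} In a row which is not a leader, $V_i$ exceeds its tangent plane at $T[\y_i]$ by at least $\lambda|\Delta[\y_i]_{\rm free}|^2/2$. If $T[\y_i]$ lies in a fixed bounded set, Lemma \ref{lem:box}(ii) shows that the excess is also at least $c\min(|\Delta[\y_i]|,|\Delta[\y_i]|^2)$. Each cutpoint occurs in at least $cn$ such rows. In a leader row, Lemma \ref{lem:box}(iii) gives an excess of at least $c|\Delta[\y_i]_{\rm free}|^2-O_\prec(1+\sqrt n\,d)$. Lemma \ref{lem:emp} and \eqref{eq:gradV} handle the linear terms. Absorbing the errors by Young's inequality, we get
\[
\sum_iV_i\ge\sum_iV(T[\y_i])+n\sum_j\Big(\int_{S_j}f_j\,dt_j-|S_j|\Big)+2cn\omega-O_\prec(n^{1/3}).
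\]
Now integrate over $t$. As coordinates in each column take the lowest value, the values at upper endpoints of cells, and the jumps at the remaining free observations. The Jacobian is one. There are $O(1)$ coordinates of the first two kinds, and the spare factor $e^{-cn\omega}$ makes their integral $O(1)$. The jump at $u_{ij}$ integrates to $1/\{nf_j(u_{ij})\}$. At most one such factor is missing in each column, and its logarithm is $O_\prec(1)$. Summing over the choices of leaders gives the upper bound.

\emph{Lower bound.} Let $\delta=n^{-1/3}$. In column $j$ cut the real line into bins at $\delta\mathbb Z$ and at $T_j(E_j)$. For a free entry put $x_{ij}=T_j(u_{ij})$. These points occupy $O_\prec(1/\delta)$ bins $I$, with counts $N_I$. Restrict the integral as follows. Each free $z_{ij}$ lies in the bin of $x_{ij}$, in the observed order. Each other entry lies between its cutpoints under $T$. After integrating out the latter entries, Jensen's inequality gives
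\[
\log\mathcal Z\ge\sum_j\sum_I\log\frac{|I|^{N_I}}{N_I!}-\sum_iV(T[\y_i])-O_\prec(1)\,\E\sum_{\rm free}|z_{ij}-x_{ij}|,
\]
where the free $z_{ij}$ are now uniform order statistics within each bin.

By Lemma \ref{lem:pop}(i), the free $x_{ij}$ have density $f_j\circ T_j^{-1}$, with $T_j^{-1}$ the continuous generalized inverse. Its oscillations $o_I$ over these bins sum to at most $\int_{S_j}|\sigma_j|\,du$. Within a bin, $\sum|z_{ij}-x_{ij}|$ is the $L^1$ distance between the two counting functions. By \eqref{eq:bern} its expectation is $O_\prec(\delta\sqrt{N_I}+n\delta^2o_I)$. The total is $O_\prec(\sqrt{n\delta}+n\delta^2)=O_\prec(n^{1/3})$.

Let $\bar f$ be the histogram equal to $N_I/(n|I|)$ on $I$. Stirling's formula gives
\[
\sum_I\log\frac{|I|^{N_I}}{N_I!}\ge n\int\bar f-\sum_{i\text{ free}}\log\{n\bar f(x_{ij})\}-O_\prec(n^{1/3}).
\]
For any nonrandom $\bar f\ge0$,
\[
\E\prod_{i\text{ free}}\frac{\bar f(x_{ij})}{f_j(u_{ij})}\le\Big(1-|S_j|+\int\bar f\Big)^n\le\exp\Big(n\int\bar f-n|S_j|\Big).
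\]
There are at most $\exp(n^{1/3+2\eps})$ possible histograms of points in $[-n^\eps,n^\eps]$. By Markov's inequality and a union bound, the Stirling bound is at least $n|S_j|-\sum_{i\text{ free}}\log\{nf_j(u_{ij})\}-O_\prec(n^{1/3})$. This proves \eqref{eq:sand}.

\emph{Consequences.} By Lemma \ref{lem:pop}, $M_n$ equals $nM(T)+O_\prec(\sqrt n)$ plus a term free of $\Om$. Comparison with Theorem \ref{thm:ldp}(a) identifies $K$. This gives the expansion of $\ell_n$ at each $\Om$, and a polynomial grid with Lemma \ref{lem:lip} makes it uniform.

Since $D_n$ is a cone, scaling gives $\E_H\sum_i\z_i^\top(\Om+H)\z_i=np$. The Hessian of $\log\mathcal Z$ is the covariance of $\frac12\sum\z_i\z_i^\top$, so it is $O(n)$ by the Brascamp--Lieb inequality. The density of the law under $\E_H$ relative to that under $\E_0$ thus has second moment
\[
\mathcal Z(\Om+2H)\,\mathcal Z(\Om)/\mathcal Z(\Om+H)^2=e^{O(n|H|^2)}.
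\]
By Cauchy--Schwarz and \eqref{eq:sand}, $\log\E_He^{cn\omega/2}\prec n\eta^2$. As $d^2\le\omega+\omega^2$, the last claim follows.
\end{proof}

\subsection{Expansion of the score}\label{app:score}

Fix $\Om$. Consider functions of the form
\[
\Psi(b,\Om,\y)=\zeta(\y)\cdot(\nabla v,\ \partial_\Omega v)(b,\Om),\qquad\zeta\text{ tame}.
\]
To such a $\Psi$ attach the tame $a\in\cH$ given by $\langle a,k\rangle=P\{\nabla\Psi\cdot k[\y]\}$, and let $h,g,r,\chi_\kappa$ be as in Lemma \ref{lem:lin}. Taking $\Psi=\partial_\Omega v$ entry by entry, define
\begin{equation}
\psi_0=\tfrac12\Om^{-1}-\partial_\Omega v-\chi_0,\qquad\chi_0=\lim_{\kappa\downarrow0}\chi_\kappa .\label{eq:psi}
\end{equation}
By Fatou's lemma $\psi_0$ is tame.

\begin{lem}\label{lem:score}
There is a linear map $\mathsf Q$ such that, uniformly over $|H|\le n^{-1/5}$,
\[
n^{-1}\partial_\Omega\ell_n(\Om+H)=P_n\psi_0-\mathsf QH+o_P(n^{-1/2}+|H|).
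\]
\end{lem}

\begin{proof}
In this proof $v_i$ is evaluated at $\Om+H$, and $n^{-1/2}\le\kappa\le1$. Put $\mathcal E=d^2+|H|^2+n^{-2/3}$, so that $\E_H\mathcal E\prec\eta^2$.

\emph{Step 1: Taylor expansion.} Let $\Psi_n=n^{-1}\sum_i\zeta(\y_i)\cdot(\nabla v_i,\partial_\Omega v_i)$. The first-order Taylor remainder in row $i$ is $O_\prec(|\Delta[\y_i]|^2+|H|^2)$. This follows from the derivative bounds in Lemma \ref{lem:box}(i) when $|\Delta[\y_i]|\le1$, and from quadratic growth otherwise. Leader rows contribute an error $O_\prec(1/n+d^2)$ to the average. The first bound of Lemma \ref{lem:emp} is $O(\mathcal E)$, so
\begin{equation}
\Psi_n=P_n\Psi+\langle a,\Delta\rangle+P\,\partial_\Omega\Psi[H]+O_\prec(\mathcal E).\label{eq:taylor}
\end{equation}

\emph{Step 2: exact identities.} Define signed measures $\tilde m_j$ by
\[
\sum_j\int k_j\,d\tilde m_j=n^{-1}\sum_i\nabla v_i\cdot k[\y_i].
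\]
Let $\tau_j$ be the total mass of $\tilde m_j$. Put $m_j=\tilde m_j-\tau_j\nu_j/\nu_j(0,1)$ and $\hat f_j(u)=m_j[u,1)$. By the linear growth in Lemma \ref{lem:box}(i), $\nabla v_i$ differs from $\nabla v(T[\y_i],\Om)$ by $O_\prec(|\Delta[\y_i]|+|H|)$, plus $O_\prec(1)$ in leader rows. With \eqref{eq:bern} this gives
\begin{equation}
|\tau_j|+\sup_u|\hat f_j(u)-f_j(u)|\prec d+|H|+n^{-1/2}.\label{eq:crude}
\end{equation}
Parametrize $t_j$ in \eqref{eq:dens} by its lowest value and its increments. Integration by parts in the lowest value shows that $\tau_j$ has mean zero given the increments. Let $s$ be the increment at an observed value $u$ of multiplicity $N$, so $N=1$ for a free observation. Integrating $\partial_s\{s^Ne^{-\sum v_i}\}$ over $s>0$ gives $\E_H\{s\,\tilde m_j[u,1)\}=N/n$. The same then holds with $\hat f_j(u)$ in place of $\tilde m_j[u,1)$. Summing against $g_j$ gives
\begin{equation}
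\E_H\int g_j\hat f_j\,dt_j=P_n\,g_j(u_j)+O_\prec(1/n),\label{eq:loop}
\end{equation}
where the error comes from the lowest observation.

\emph{Step 3: eliminating $\Delta$.} Let $\varphi_j=g_j(\hat f_j-f_j-\kappa)$. It is left-continuous and of bounded variation, and by \eqref{eq:lin} it tends to zero at $0$ and $1$. Three uses of \eqref{eq:parts} give
\begin{align}
\int h_j\,dm_j+\int r_j\Delta_j\,d\nu_j&=\int g_j\hat f_j\,dT_j+\int g_j(f_j+\kappa)\,d\Delta_j\nonumber\\
&=\int g_j\hat f_j\,dt_j+\int\Delta_j\,d\varphi_j.\label{eq:key}
\end{align}
We bound the last integral. The measure $d\varphi_j$ is carried by $S_j\cup E_j$. By \eqref{eq:crude} and Lemma \ref{lem:lin}, the points of $E_j$ contribute $O_\prec(\mathcal E+\kappa d)$. On $S_j$,
\[
d\varphi_j=g_j(\sigma_j\,du-dm_j)+(\hat f_j-f_j-\kappa)\,g_j'\,du .
\]
For the first term, replacing $m_j$ by $\tilde m_j$ costs $O(|\tau_j|\,\|\Delta\|)=O_\prec(\mathcal E)$. Replacing $\nabla v_i$ by $\nabla v(T[\y_i],\Om)$ also costs $O_\prec(\mathcal E)$. What remains is $(P-P_n)\{\one(u_j\in S_j)\,g_j\,\partial_jv\,\Delta_j\}$, which is $O_\prec(\mathcal E)$ by Lemma \ref{lem:emp}. For the second term put
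\[
\beta^2=\max_j\sup_{u\in S_j}\E_H\{\hat f_j(u)-f_j(u)\}^2 .
\]
By Cauchy--Schwarz and Lemmas \ref{lem:lin}--\ref{lem:conc}, its contribution has expectation $O_\prec(\eta(\beta+\kappa)\kappa^{-1/2})$.

Now sum \eqref{eq:key} over $j$ and take expectations, using \eqref{eq:loop}. Since $\E_H\tau_j=0$, we may replace $m_j$ by $\tilde m_j$ on the left. Expand $\sum_j\int h_j\,d\tilde m_j$ by \eqref{eq:taylor} applied to $\nabla v\cdot h[\y]$, whose linear term is $\langle\mathsf Bh,\Delta\rangle$. As $\mathsf Bh+r=a$, we can solve for $\E_H\langle a,\Delta\rangle$. Substituting in \eqref{eq:taylor} gives
\begin{equation}
\begin{split}
\E_H\Psi_n={}&P_n(\Psi+\chi_\kappa)+P\,\partial_\Omega(\Psi-\nabla v\cdot h[\y])[H]\\
&+O_\prec\big(\eta^2+\eta(\beta+\kappa)\kappa^{-1/2}\big),
\end{split}\label{eq:main}
\end{equation}
where $h$ is held fixed in the derivative. We use only the $O(\log n)$ values $\kappa=2^ln^{-1/2}$, $l\ge0$. So \eqref{eq:main} holds simultaneously in $\kappa$ and $H$.

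\emph{Step 4: improving $\beta$.} Put $\gamma=n^{-1/2}+|H|$. By \eqref{eq:crude}, $\beta\prec\eta$. For $u\in S_j$ choose $\Psi$ so that $\Psi_n=\tilde m_j[u,1)$, which gives $P\Psi=f_j(u)$. Taking $\kappa\in[\eta,2\eta)$ in \eqref{eq:main}, we obtain
\[
\E_H\hat f_j(u)-f_j(u)\prec n^{-1/2}+|H|+\eta^{3/2}=O(\gamma).
\]
This holds simultaneously on a grid of mesh $1/n$ in $S_j$. Between grid points $f_j$ varies by $O(n^{-1/2})$. There are $O_\prec(1)$ observations there, each changing $\E_H\hat f_j$ by $O_\prec(n^{-1/2})$. So the bound holds on all of $S_j$.

Shifting the cutpoints of a side translates that side. Hence, for $u\in S_j$, $\tilde m_j[u,1)$ is the conditional expectation of $n^{-1}\sum_{i:u_{ij}\ge u}\{(\Om+H)\z_i\}_j$ given the leaders and $t$. The same holds for $\tau_j$, with the sum over all $i$. By the Brascamp--Lieb inequality both have variance $O(1/n)$. Therefore $\beta\prec\gamma$.

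\emph{Step 5: the score.} With $\Psi=\partial_\Omega v$ we have $n^{-1}\partial_\Omega\ell_n(\Om+H)=\frac12(\Om+H)^{-1}-\E_H\Psi_n$. Apply \eqref{eq:main} with $\kappa\in[\gamma,2\gamma)$. For $|H|\le n^{-1/5}$ the remainder is
\[
O_\prec(\eta^2+\eta\sqrt\gamma)=O_\prec(n^{-1/12}\gamma).
\]
Replacing $h$ by its limit in the term linear in $H$ costs $o(|H|)$. Finally, Chebyshev's inequality gives
\[
\sum_l\Pr\{|P_n(\chi_\kappa-\chi_0)|>\eps\kappa\}\le\eps^{-2}\sum_{l\ge0}4^{-l}\sup_{\kappa\le4n^{-1/5}}P|\chi_\kappa-\chi_0|^2\to0,
\]
where the first sum is over the values $\kappa=2^ln^{-1/2}\le4n^{-1/5}$. So replacing $\chi_\kappa$ by $\chi_0$ costs $o_P(\gamma)$ uniformly.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem \ref{thm:bvm}]
Take $\Om=\C(\theta_*)^{-1}$. Integrating Lemma \ref{lem:score} along rays gives, uniformly over $|H|\le n^{-1/5}$,
\[
\ell_n(\Om+H)-\ell_n(\Om)=nP_n\psi_0[H]-\tfrac n2(\mathsf QH)[H]+o_P(1+n|H|^2).
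\]
Compare this with Lemma \ref{lem:conc} for $n^{-1/5}/2\le|H|\le n^{-1/5}$, where $n|H|^2$ is of order $n^{3/5}$. We obtain the deterministic expansion
\[
K(\Om+H)-K(\Om)=-P\psi_0[H]+\tfrac12(\mathsf QH)[H]+o(|H|^2).
\]
Substitute $H=\C(\theta)^{-1}-\Om$, and let $\psi$ have components $\psi_0[\partial\C(\theta_*)^{-1}/\partial\theta_l]$. Since $\theta_*$ is an interior minimizer, $P\psi=0$. This gives the expansion defining $\bm J$, which is positive semidefinite. Assume now that it is nonsingular.

Write $\ell_n(\theta)=\log L_n(\C(\theta))$ and $w=\sqrt n(\theta-\theta_*)$. The two displays show that, uniformly over $|\theta-\theta_*|\le n^{-2/9}$,
\begin{equation}
\ell_n(\theta)-\ell_n(\theta_*)=w^\top\sqrt nP_n\psi-\tfrac12w^\top\bm Jw+o_P(1+|w|^2).\label{eq:lan}
\end{equation}
For small fixed $\delta$ and $n^{-2/9}\le|\theta-\theta_*|\le\delta$, Lemma \ref{lem:conc} gives $\ell_n(\theta)-\ell_n(\theta_*)\le-cn^{5/9}+O_\prec(\sqrt n)$. By \eqref{eq:lan}, $\int e^{\ell_n(\theta)-\ell_n(\theta_*)}d\Pi\ge n^{-O(1)}$ with probability tending to one. The set $|\theta-\theta_*|\ge\delta$ has exponentially small posterior mass by Theorem \ref{thm:ldp}(b), since its image is compact and $K>K(\C(\theta_*))$ there. So the posterior mass outside the range of \eqref{eq:lan} is $o_P(n^{-D})$ for every $D$.

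Within that range, \eqref{eq:lan} gives uniform convergence for bounded $w$ and a Gaussian envelope for large $w$. The posterior density of $w$ therefore differs from the $N(\bm J^{-1}\sqrt nP_n\psi,\ \bm J^{-1})$ density by $o_P(1)$ in $L^1((1+|w|)\,dw)$. This gives both the expansion of $\bar\theta_n$ and the convergence in total variation. The central limit theorem completes the proof.
\end{proof}

\end{document}
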